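# Function-Space Optimality of Neural Architectures with Anisotropic Nonlinearities and Minimal Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous multivariate nonlinearities admit a representer theorem for shallow networks with orthonormal weights, unpenalized biases, and a polynomial skip connection of degree $n$. When limits of neurons are allowed, the necessary and sufficient condition is that the differences of order $n+1$ of the nonlinearity be bounded. Ordinary networks attain the optimum if these differences vanish at infinity, or if the nonlinearity is piecewise affine. This extends a theorem of Parhi and Unser from radial Green's functions to a class that contains maxout, sorting, and $\ell^p$-pooling units. For their own regularizer, we lower the degree of the skip connection. With the $m$-variate norm activation, $m\ge2$, it drops from $m$ to $1$, which is optimal. For fractional Laplacians we also prove a converse: every network is the unique solution of a finite interpolation problem.

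## 1. Introduction

A function $f:\mathbb R^d\to\mathbb R$ is commonly learned from data $(x_i,y_i)_{i=1}^M$ by solving
$$\min_{f\in\mathcal F}\ G\big(f(x_1),\dots,f(x_M)\big)+\lambda\,\Phi(f),\tag{1.1}$$
where $G$ measures the misfit to the labels, $\Phi$ is a regularizer, and $\lambda>0$. A representer theorem describes the solutions with finitely many parameters. Hilbert norms lead to kernel expansions, and total variation norms lead to splines [24]. Total variation norms in the Radon domain lead to shallow networks with univariate nonlinearities [4, 17, 18, 23].

Parhi and Unser [20] extended this program to the *networks*
$$f(x)=c(x)+\sum_{j=1}^N v_j\,\rho(A_jx-t_j),\qquad A_j\in\mathbb R^{m\times d},\quad A_jA_j^{\mathsf T}=I_m,\tag{1.2}$$
with nonlinearity $\rho:\mathbb R^m\to\mathbb R$ and a polynomial skip connection $c$. Their regularizer combines an isotropic operator $L$ with the $k$-plane transform, $k=d-m$. Their main result [20, Theorem 3.8] says that the extreme solutions of (1.1) are networks with at most $M$ neurons and cost $\|v\|_1$.

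That result has two limitations. First, $\rho$ must be a radial Green's function. This excludes maxout [11], sorting [2], and $\ell^p$-pooling for $p\ne2$ [12]. Second, $c$ ranges over all polynomials annihilated by $L$. For the norm activation it then has $\binom{d+m}{m}$ free coefficients, and at least that many data are required. This paper removes both limitations.

### 1.1. Main Contributions and Road Map

**Native Spaces Without Isotropy.** In Section 3.1 we attach a seminorm, invariant under rigid motions, to every continuous $\rho$ and every degree $n$. For Green's functions it agrees with the regularizer of [20] (Theorem 3.4).

**A Representer Theorem With a Necessary and Sufficient Hypothesis.** Theorem 3.5 replaces the four admissibility conditions of [20] by one condition on finite differences. It assumes no symmetry of $\rho$ and nothing about its Fourier transform.

**Minimal Skip Connections and a Converse.** If the symbol of $L$ vanishes to order $\gamma$ at the origin, then [20] uses the degree $\lceil\gamma\rceil-1$. Theorem 3.7 lowers it to $\lfloor\gamma-m\rfloor$. This is optimal for every $L$ with $\gamma-m$ not an odd integer, and for every fractional Laplacian with $m\geq2$. For the latter, Theorem 3.8 shows that every network occurs as a unique solution.

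**Connections to Prior Work.** The passage from extreme points to sparse solutions is known, including for losses that are not strictly convex [5, 6, 9]. For the ReLU, a dual definition of the seminorm appears in [17], and linear units arising from infinite biases appear in [17, 22]. For $k=0$, polynomial corrections governed by the growth of the Green's function appear in [15, 24].

The proof in [20] uses an injectivity statement from [19] that fails for $1<m<d$ (Proposition 2.1). Our arguments avoid it, so they also repair the theorem of [20] in that range. Section 4 gives examples, and Section 5 compares our results with the general frameworks of [4, 16].

## 2. Mathematical Preliminaries and Notation

Throughout, $1\le m\le d$, $k=d-m$, $n\ge-1$ is an integer, and $\rho:\mathbb R^m\to\mathbb R$ is continuous. We write $|\cdot|$ for the Euclidean norm and $D_hg=g(\cdot+h)-g$, with $D_h^0=\mathrm{Id}$. The Fourier transform is $\hat g(\xi)=\int g(u)e^{-i\xi^{\mathsf T}u}\,du$. The Schwartz space is $\mathcal S$, and $\|\mu\|$ is the total variation of a measure. The constant $C$ may change from line to line.

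### 2.1. The $k$-Plane Transform

Let $V=\{A\in\mathbb R^{m\times d}:AA^{\mathsf T}=I_m\}$ and $\Xi=V\times\mathbb R^m$. For $\varphi\in\mathcal S(\mathbb R^d)$, the value $\mathcal R_k\varphi(A,t)$ is the integral of $\varphi$ over the plane $\{Ax=t\}$. Its Fourier transform in $t$ is $\hat\varphi(A^{\mathsf T}\xi)$. For a finite measure $\nu$, we let $\mathcal R_k\nu(A,\cdot)$ be the image of $\nu$ under $A$.

The next observation comes from the two rulings of a hyperboloid and goes back to John [13].

**Proposition 2.1.** *If $1\le k\le d-2$, then some nonzero finite measure on the set of $k$-planes annihilates every $\mathcal R_k\varphi$.*

*Proof.* Write $\mathbb R^d=\mathbb C\times\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{d-k-2}$, and let
$$E_\theta^\pm=\{(e^{i\theta}(1\pm is),s,y,0):s\in\mathbb R,\ y\in\mathbb R^{k-1}\}.$$
The two families have no plane in common. Since $|1+is|=|1-is|$, the integral $\int_0^{2\pi}\mathcal R_k\varphi(E^\pm_\theta)\,d\theta$ does not depend on the sign. Subtract the two uniform measures. ∎

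Measures on $k$-planes are the isotropic measures of [20]. Hence the backprojection is not injective on them, contrary to [20, Proposition 2.7].

### 2.2. Polynomial Spaces and Related Projectors

Let $\mathcal P_n$ be the polynomials of degree at most $n$ on $\mathbb R^d$, with $\mathcal P_{-1}=\{0\}$. In (1.2) we take $c\in\mathcal P_n$. A set is *unisolvent* if no nonzero member of $\mathcal P_n$ vanishes on it. Fix a unisolvent set $Z$ with $\dim\mathcal P_n$ points, and let $\pi f\in\mathcal P_n$ interpolate $f$ on $Z$. The neurons and their normalized versions are
$$\rho_{A,t}(x)=\rho(Ax-t),\qquad \psi_{A,t}=(\mathrm{Id}-\pi)\rho_{A,t}.$$
Let $\Lambda_n$ be the space of finitely supported measures that annihilate $\mathcal P_n$.

We use Whitney's inequality [7]. If $g$ is continuous on a closed ball $U\subset\mathbb R^m$, then some polynomial $p$ of degree at most $n$ satisfies
$$\sup_U|g-p|\le C_{m,n}\sup\{|D_h^{n+1}g(u)|:\ u,\ u+(n+1)h\in U\}.\tag{2.1}$$

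## 3. Main Results

**Definition 3.1.** Let $\omega_n(u)=\sup_{|h|\le1}|D_h^{n+1}\rho(u)|$. We call $\rho$ *$n$-admissible* if $\omega_n$ is bounded. We call it *strongly $n$-admissible* if, in addition, $\omega_n(u)\to0$ as $|u|\to\infty$.

Both properties pass from $n$ to $n+1$. Every Lipschitz function is $0$-admissible.

### 3.1. Native Spaces

For $\nu\in\Lambda_n$, filter its $k$-plane transform with $\rho$:
$$T\nu(A,t)=\int\rho(u-t)\,\mathcal R_k\nu(A,du)=\langle\nu,\psi_{A,t}\rangle .$$
For any $f:\mathbb R^d\to\mathbb R$, define
$$\Phi_n(f)=\sup\{\langle\nu,f\rangle:\nu\in\Lambda_n,\ \|T\nu\|_\infty\le1\},\qquad \mathcal F_n=\{f:\Phi_n(f)<\infty\}.$$
This seminorm does not depend on $Z$ and is invariant under rigid motions. It is lower semicontinuous for pointwise convergence, and every network satisfies $\Phi_n(f)\le\|v\|_1$.

Let $\mathcal D$ be the closure of $\{\psi_{A,t}\}$ in the topology of pointwise convergence. We call its members *limit neurons*. Let $B$ be the closed convex hull of $\mathcal D\cup(-\mathcal D)$ in the same topology.

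**Lemma 3.2.** *The function $\rho$ is $n$-admissible if and only if $\sup_{A,t}|\psi_{A,t}(x)|<\infty$ for every $x$. In that case,*
$$|\psi_{A,t}(x)|\le C(1+|x|)^{n+1},\qquad|\rho(u)|\le C(1+|u|)^{n+1}.$$
*If $\rho$ is strongly $n$-admissible, then $\psi_{A,t}(x)\to0$ as $|t|\to\infty$, uniformly in $A$ and locally uniformly in $x$.*

*Proof.* The case $n=-1$ is immediate, so let $r=n+1\ge1$. With $\tau_h=\mathrm{Id}+D_h$, every integer $l\ge1$ satisfies
$$D^r_{lh}=(\mathrm{Id}+\tau_h+\dots+\tau_h^{l-1})^rD_h^r.\tag{3.1}$$
By (2.1) and (3.1), for each $R$ there are polynomials $p_t$ of degree at most $n$ such that $g_t=\rho(\cdot-t)-p_t$ obeys
$$\sup_{|u|\le R}|g_t(u)|\le C_R\sup_{|u|\le R}\omega_n(u-t).$$
Since $\psi_{A,t}=(\mathrm{Id}-\pi)(g_t\circ A)$ and $|Ax|\le|x|$, the last assertion follows.

Suppose that $\omega_n$ is bounded, and fix $R\ge r+\max_{z\in Z}|z|$. Write $u\neq0$ as $lh$ with $l=\lceil|u|\rceil$. The first $r$ terms and the $r$th differences of the sequence $j\mapsto g_t(jh)$ are bounded uniformly in $t$ and $h$. Summing $r$ times gives $|g_t(u)|\le C(1+|u|)^r$, and both growth bounds follow.

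Conversely, suppose that the $\psi_{A,t}$ are pointwise bounded. Taking $r$th differences with step $A^{\mathsf T}h$ shows that $\phi(h)=\|D_h^r\rho\|_\infty$ is finite for every $h$. As $\phi$ is lower semicontinuous, Baire's theorem bounds it on a ball, with center $s$, say.

Now evaluate $\sum_{j,l=0}^r(-1)^{j+l}\binom rj\binom rl\rho(u+jh+jls)$ in both orders. This gives the classical identity (cf. [14])
$$D_h^r\rho(u)=\sum_{l=1}^r(-1)^l\binom rl\big[D^r_{ls}\rho(u+lh)-D^r_{h+ls}\rho(u)\big].$$
By (3.1), $\phi(h)\le\sum_{l=1}^r\binom rl l^r(\phi(s)+\phi(s+h/l))$. So $\phi$ is bounded near $0$, and by (3.1) it is bounded on the unit ball. ∎

**Theorem 3.3.** *Let $\rho$ be $n$-admissible.*

1. *The set $B$ is compact, equals $\{f:\pi f=0,\ \Phi_n(f)\le1\}$, and has its extreme points in $\mathcal D\cup(-\mathcal D)$. The null space of $\Phi_n$ is $\mathcal P_n$.*
2. *With the norm $\Phi_n(f)+\sum_{z\in Z}|f(z)|$, the space $\mathcal F_n$ is a dual Banach space. On bounded sets, its weak\* topology is that of pointwise convergence.*

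*If $\rho$ is strongly $n$-admissible, then the following also hold.*

3. *We have $\mathcal D=\{\psi_{A,t}\}\cup\{0\}$. Every $f\in\mathcal F_n$ is continuous, and*
$$\Phi_n(f)=\min\Big\{\|\mu\|:f=\pi f+\int_\Xi\psi_{A,t}\,d\mu\Big\}.$$
4. *Let $n'\ge n$. Then $\mathcal F_{n'}=\mathcal F_n+\mathcal P_{n'}$, and $\Phi_{n'}=\Phi_n$ on $\mathcal F_n$. A function $f\in\mathcal F_{n'}$ lies in $\mathcal F_n$ if and only if, for all $x$ and $h$,*
$$\lim_{s\to\infty}D_h^{n+1}f(x+sw)=0\quad\text{for almost every }w\in\mathbb R^d.\tag{3.2}$$
5. *If $\rho$ is not a polynomial, then every network with pairwise distinct kernels $\ker A_j$ satisfies $\Phi_n(f)=\|v\|_1$.*

We next recall the setting of [20]. A convolution operator $L$ on $\mathbb R^d$ is *$k$-plane-admissible* if it has the following properties.

- It maps $\mathcal S$ continuously and injectively into $L^1((1+|x|)^{n_L}dx)$.
- Its symbol $\hat L(|\xi|)$ is real, radial, and continuous.
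- The symbol does not vanish off the origin, and $\hat L(s)/s^\gamma$ has a positive limit as $s\downarrow0$, where $\gamma\in(n_L,n_L+1]$.
- For some $\gamma'>m$ and $C'>0$, we have $|\hat L(s)|\ge C's^{\gamma'}$ for all large $s$.

By [20, Definition 2.5], the filtered $k$-plane transform of $Lf$ is the functional $\mathcal R_k\varphi\mapsto\int fL\varphi$. The regularizer of [20] is its norm,
$$\Psi_L(f)=\sup\Big\{\int fL\varphi:\varphi\in\mathcal S,\ \|\mathcal R_k\varphi\|_\infty\le1\Big\}.$$
The space $\mathcal M_L^k$ consists of the measurable $f$ with $\Psi_L(f)<\infty$ and $|f(x)|\le C(1+|x|)^{n_L}$ almost everywhere.

Put $n_*=\max\{\lfloor\gamma-m\rfloor,-1\}$, so that $n_*\le n_L$. We fix the Green's function
$$\rho_L(u)=\frac1{(2\pi)^m}\int_{\mathbb R^m}\Big(e^{i\xi^{\mathsf T}u}-\mathbf 1_{|\xi|\le1}\sum_{j=0}^{n_*}\frac{(i\xi^{\mathsf T}u)^j}{j!}\Big)\frac{d\xi}{\hat L(|\xi|)}.\tag{3.3}$$

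**Theorem 3.4.** *Let $L$ be $k$-plane-admissible and $\rho=\rho_L$.*

1. *The function $\rho_L$ is strongly $n_*$-admissible.*
2. *Let $n=n_L\ge0$, and suppose that*
$$|\psi_{A,t}(x)|\le C(1+|x|)^{n_L}\quad\text{for all }A,t,x,\tag{3.4}$$
*which is automatic if $m\ge2$. Then $\mathcal M_L^k=\mathcal F_{n_L}$ and $\Psi_L=\Phi_{n_L}$, up to modification of functions on null sets.*
3. *Let $L=(-\Delta)^{\gamma/2}$ and $\beta=\gamma-m>0$. Up to a polynomial of degree at most $n_*$, the function $\rho_L$ is a nonzero multiple of $|u|^\beta$, or of $|u|^\beta\log|u|$ if $\beta$ is an even integer.*

Under item 2, $\mathcal F_{n_*}$ is the subspace of $\mathcal M_L^k$ defined by (3.2), and it carries the *same* regularizer $\Psi_L$. Condition (3.4) is the kernel bound of [20, Theorem 3.6], on which that paper relies. Theorem 3.5 below does not need it. Theorems 3.3 and 3.4 are proved in Appendices A and B.

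### 3.2. Optimality of Neural Architectures With General Nonlinearities

We consider (1.1) with $\mathcal F=\mathcal F_n$ and $\Phi=\Phi_n$, and denote its solution set by $S$. We assume that the sites $x_i$ form a unisolvent set, that $G:\mathbb R^M\to[0,\infty]$ has compact sublevel sets, and that the objective is finite somewhere. This covers interpolation and, up to an additive constant, the losses of [20].

A network *attains the optimum* if $G(f(x_1),\dots,f(x_M))+\lambda\|v\|_1$ equals the infimum in (1.1). Such a network solves both (1.1) and the $\ell^1$-penalized training problem.

**Theorem 3.5.** *Let $\rho:\mathbb R^m\to\mathbb R$ be continuous.*

1. *If $\rho$ is $n$-admissible, then $S$ is nonempty and weak\*-compact. It lies in the closed convex hull of its extreme points, with equality if $G$ is convex. Every extreme point has the form*
$$f=c+\sum_{j=1}^Nv_jg_j,\qquad N\le M-\dim\mathcal P_n,\qquad\Phi_n(f)=\|v\|_1,\tag{3.5}$$
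*with $c\in\mathcal P_n$ and $g_j\in\mathcal D$.*
2. *If $\rho$ is strongly $n$-admissible, then every extreme point is a network, that is, (3.5) holds with $g_j=\rho_{A_j,t_j}$.*
3. *If $\rho$ is affine on each of finitely many polyhedra covering $\mathbb R^m$, and $n\ge0$, then a network with at most $M-\dim\mathcal P_n$ neurons attains the optimum.*
4. *If $\rho$ is Lipschitz and definable in an o-minimal expansion of the real field, and $n\ge1$, then each $g_j$ in (3.5) is, modulo $\mathcal P_n$, either a neuron or a function of $m-1$ linear forms.*
5. *If $\rho$ is not $n$-admissible, then there is an interpolation problem for which no solution has the form (3.5) and no network attains the optimum.*

The proof uses Dubins' theorem, as in [5].

**Proposition 3.6** ([9]). *Let $F$ be a compact convex subset of a Hausdorff topological vector space. Every extreme point of the intersection of $F$ with $j$ hyperplanes is a convex combination of at most $j+1$ extreme points of $F$.*

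*Proof of Theorem 3.5.* **Item 1.** On a sublevel set of the objective, $\Phi_n(f)$ and the values $f(x_i)$ are bounded. Hence $f-\pi f$ stays in a multiple of $B$, and $\pi f$ stays bounded by unisolvence. The objective is lower semicontinuous, so its sublevel sets are compact. Thus $S$ is nonempty and compact, and the Krein–Milman theorem gives the statement about its hull.

Let $f$ be extreme in $S$ and $s=\Phi_n(f)$. If $s=0$, then $f\in\mathcal P_n$, so assume $s>0$. Let $Qg$ be the class of $(g(x_i))_{i=1}^M$ modulo the samples of $\mathcal P_n$. The target of $Q$ has dimension $q=M-\dim\mathcal P_n$.

Put $b=Qf/s$. By unisolvence, $g\mapsto(g-\pi g)/s$ is an affine bijection from
$$\{g:\ g(x_i)=f(x_i)\text{ for all }i,\ \Phi_n(g)\le s\}\subset S$$
onto $K=\{g\in B:Qg=b\}$. So $(f-\pi f)/s$ is extreme in $K$.

Since $f$ is optimal, $\theta b\notin QB$ for $\theta>1$. Hence there is a linear functional $a$ with $a(b)=1$ and $|a|\le1$ on $QB$. The set $F=\{g\in B:a(Qg)=1\}$ is a compact face of $B$, and $K$ is its intersection with at most $q-1$ hyperplanes. By Proposition 3.6, $(f-\pi f)/s$ is a convex combination of at most $q$ extreme points of $F$. These are extreme in $B$, so they have the form $\pm g_j$ with $g_j\in\mathcal D$. This proves (3.5).

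**Item 2.** We have $g_j\ne0$ because $a(Qg_j)=\pm1$. By Theorem 3.3(3), $g_j=\psi_{A_j,t_j}$. Absorb the polynomials $\pi\rho_{A_j,t_j}$ into $c$.

**Item 3.** The function $\rho$ is Lipschitz, so item 1 applies. Given $g\in\mathcal D$, choose $(A_l,t_l)$ with $Q\rho_{A_l,t_l}\to Qg$ and $A_l\to A$. The Lipschitz bound gives $Q\rho_{A,t_l}\to Qg$.

The map $t\mapsto Q\rho_{A,t}$ is affine on each of finitely many closed polyhedra covering $\mathbb R^m$. Its image is a finite union of polyhedra and is therefore closed. So $Qg=Q\rho_{A,t}$ for some $t$. Replace each $g_j$ in an extreme solution by such a neuron and adjust $c$. The values at the data and $\|v\|_1$ are unchanged.

**Item 4.** The functions $\sigma_t=\rho(\cdot-t)-\rho(-t)$ share a Lipschitz constant and vanish at $0$. By the Arzelà–Ascoli theorem and the compactness of $V$, every $g\in\mathcal D$ equals $(\mathrm{Id}-\pi)(\sigma\circ A)$, where $\sigma=\lim_l\sigma_{t_l}$ locally uniformly. If $(t_l)$ has a bounded subsequence, then $g$ is a neuron modulo $\mathcal P_n$.

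Suppose that $|t_l|\to\infty$. We use the direction at infinity of a definable curve, an idea from [21]. For a finite set $U\subset\mathbb R^m$, the sets
$$\{t:\ |t|>R,\ \max_U|\sigma_t-\sigma|<1/R\},\qquad R>0,$$
are nonempty and form a definable family. Definable choice [8] selects from them a definable curve $t(R)$.

Definable functions of one variable are eventually $C^1$ and monotone [8]. Hence the unit tangent of the curve has a limit $w_U$, and $\sigma_{t(R)}$ has a pointwise limit $\sigma^U$, which equals $\sigma$ on $U$. In the arc-length parameter $\ell$, we have $t(\ell-s)-t(\ell)\to-sw_U$ for each $s\in\mathbb R$. Therefore
$$\sigma^U(u)=\lim_{\ell\to\infty}\sigma_{t(\ell-s)}(u)=\sigma^U(u+sw_U)-\sigma^U(sw_U).$$

Let $U$ increase to a dense set. Then $\sigma^U\to\sigma$ locally uniformly, and $w_U\to w$ along a subsequence. Thus $\sigma(u+sw)=\sigma(u)+\sigma(sw)$. The map $s\mapsto\sigma(sw)$ is additive and continuous, hence linear. So $\sigma$ is a linear function plus a function of the projection onto $w^\perp$.

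**Item 5.** By Lemma 3.2, $\sup_{A,t}|\psi_{A,t}(x)|=\infty$ for some $x$, and necessarily $x\notin Z$. Prescribe the value $0$ on $Z$ and $1$ at $x$. The networks $\psi_{A,t}/\psi_{A,t}(x)$ interpolate with arbitrarily small $\|v\|_1$, so the infimum is $0$. A solution of the form (3.5), or a network attaining the optimum, would have $v=0$. But no member of $\mathcal P_n$ interpolates these data. ∎

For Green's functions, the theorem determines how large the skip connection must be.

**Theorem 3.7.** *Let $L$ be $k$-plane-admissible.*

1. *Items 1 and 2 of Theorem 3.5 apply to $\rho_L$ for every $n\ge n_*$.*
2. *Let $-1\le n<n_*$, excluding the case where $n+1=\gamma-m$ and this integer is odd. Then $\rho_L+p$ is not $n$-admissible for any polynomial $p$, so Theorem 3.5(5) applies.*
3. *In the excluded case, let $m\ge2$, let $L$ be a fractional Laplacian, and let $\rho(u)=|u|^{n+1}$. Then there is an interpolation problem for which no network attains the optimum.*

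For fractional Laplacians, no network can be omitted from the description of the solutions.

**Theorem 3.8.** *Let $m\ge2$, $L=(-\Delta)^{\gamma/2}$ with $\gamma>m$, $\rho=\rho_L$, and $n_*\le n\le n_L$. Let $f$ be any network, and let $(x_i)$ be any dense sequence in $\mathbb R^d$. For all sufficiently large $M$, the function $f$ is the unique minimizer of $\Phi_n$ among the functions that agree with it at $x_1,\dots,x_M$.*

These two theorems are proved in Appendices C and D.

#### 3.2.1. Discussion

The choice $\rho=\rho_L$, $n=n_L$ in Theorem 3.5 recovers the representer theorem of [20]. The choice $n=n_*$ keeps the regularizer and the bound $N+\dim\mathcal P_n\le M$. For $\gamma\geq m$, it lowers the degree by $m-1$ if $\gamma$ is an integer and by $m$ otherwise.

In the setting of Theorem 3.8, a function is the unique solution of some finite interpolation problem if and only if it is a network. No separation of the neurons is needed. The recovery result of [1], by comparison, concerns ReLU networks with orthogonal weights.

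Two questions remain open. Theorem 3.8 gives no bound on $M$. Also, outside items 2 and 3 of Theorem 3.5, we do not decide in general whether limit neurons can be avoided.

## 4. Observations and Examples of Compatible Neural Architectures

*Norm activation.* For $\rho(u)=|u|$ we have $\gamma=m+1$, $n_L=m$, and $n_*=1$. An affine skip connection suffices, and for $m\ge2$ a constant one does not. With $d=100$ and $m=10$, the theorem of [20] needs $\binom{110}{10}>4\cdot10^{13}$ data. Theorem 3.7 applies from $101$ data on.

*Homogeneous and localized units.* Let $\rho$ be positively homogeneous of degree $\beta>0$ and of class $C^{n+1}$ off the origin, with $n=\lfloor\beta\rfloor$. Then $\omega_n(u)=O(|u|^{\beta-n-1})$, so Theorem 3.5(2) applies. It also applies with $n=-1$ to every $\rho\in C_0(\mathbb R^m)$.

*$\ell^p$-pooling.* For $1<p<\infty$, the gradient of $\|u\|_p$ is continuous off the origin and homogeneous of degree $0$. Its oscillation on the ball of radius $2$ about $u$ therefore vanishes as $|u|\to\infty$. So $\|\cdot\|_p$ is strongly $1$-admissible.

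*Maxout and sorting.* Theorem 3.5(3) covers $\max_iu_i$, every order statistic, and the $\ell^1$- and $\ell^\infty$-norms. It allows $n=0$, so an output bias is the only skip connection needed.

*Log-sum-exp.* This function is Lipschitz and definable in the real exponential field, so Theorem 3.5(4) applies.

*Gated linear units.* Let $\rho(u)=u_1\sigma(u_2)$ with $\sigma$ continuous and not a polynomial. Its differences in the second variable are $u_1D_h^{n+1}\sigma(u_2)$, which are unbounded. By Theorem 3.5(5), the representer theorem fails for every degree $n$.

## 5. Connections to RKBS Methods and Variation Spaces

In the strongly admissible case, Theorem 3.3(3) exhibits $\mathcal F_n$ as the sum of $\mathcal P_n$ and a variation space [3], or equivalently an integral reproducing kernel Banach space (RKBS) [4]. Representer theorems for such spaces assume that the atoms vanish at infinity in the parameter [4, 15]. A weight on the bias can enforce this, but it changes the penalty and destroys translation invariance.

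Ongie and Parhi [16] construct native spaces for arbitrary parametric models by lower semicontinuous relaxation. In their framework, coercivity modulo a subspace is a hypothesis to be checked for each model. For the architectures (1.2), Lemma 3.2 characterizes the pointwise form of this hypothesis, and Theorem 3.7 identifies how large the polynomial subspace must be.

## Appendix A. Proof of Theorem 3.3

**Item 1.** Lemma 3.2 and Tychonoff's theorem show that $\mathcal D$ and $B$ are compact. Milman's converse to the Krein–Milman theorem locates the extreme points.

The set $\{f:\pi f=0,\ \Phi_n(f)\le1\}$ is closed and convex and contains each $\pm\psi_{A,t}$, so it contains $B$. If $\pi f=0$ and $f\notin B$, the Hahn–Banach theorem gives a finitely supported $\nu$ with $\langle\nu,f\rangle>1\ge\sup_{g\in B}|\langle\nu,g\rangle|$. Then $\nu\circ(\mathrm{Id}-\pi)\in\Lambda_n$ shows that $\Phi_n(f)>1$. Since $B$ contains no line, the null space is $\mathcal P_n$.

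**Item 2.** The measures $\delta_x\circ(\mathrm{Id}-\pi)$, $x\notin Z$, form a basis of $\Lambda_n$. Hence $\{f\in\mathcal F_n:\pi f=0\}$ is the continuous dual of $\Lambda_n$ with the seminorm $\|T\nu\|_\infty$. Adding the finite-dimensional space $\mathcal P_n$ gives the claim.

**Item 3.** By Lemma 3.2, $(A,t)\mapsto\psi_{A,t}$ extends continuously by $0$ to the one-point compactification of $\Xi$. This identifies $\mathcal D$. It also shows that $\mu\mapsto f_\mu=\int\psi_{A,t}\,d\mu$ is continuous from the weak\* topology to the pointwise topology.

The image of the unit ball is thus compact and convex, and it contains each $\pm\psi_{A,t}$. It equals $B$ because $\Phi_n(f_\mu)\le\|\mu\|$. Each $f_\mu$ is continuous by dominated convergence.

**Item 4.** By item 3 for the degree $n'$, every $f\in\mathcal F_{n'}$ equals $p+f_\mu$ with $p\in\mathcal P_{n'}$ and $\|\mu\|=\Phi_{n'}(f)$. Here $f_\mu$ is still normalized with the degree $n$.

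Translating $\nu\in\Lambda_n$ by $sw$ turns $T\nu\in C_0(\Xi)$ into $T\nu(A,t-sAw)$. By Fubini's theorem, $|\mu|\{Aw=0\}=0$ for almost every $w$. Dominated convergence now gives (3.2) for $f_\mu$.

So $f$ satisfies (3.2) exactly when $p$ does, that is, when $p\in\mathcal P_n$. In that case
$$\Phi_n(f)\le\|\mu\|=\Phi_{n'}(f)\le\Phi_n(f).$$
The case $n'=n$ shows that every member of $\mathcal F_n$ satisfies (3.2).

**Item 5.** Rigid motions act transitively on the neurons, so all neurons have the same cost, which is at most $1$. Since $\rho$ is not a polynomial, some $\nu\in\Lambda_n$ has $\|T\nu\|_\infty=1$. So the cost equals $1$.

Let $\mu$ represent the network, and put $\Xi_j=\{(A,t):\ker A=\ker A_j\}$. For almost every $w\in\ker A_j$, we have $A_iw\ne0$ for $i\ne j$, and $Aw\ne0$ for $|\mu|$-almost every point outside $\Xi_j$. Translate any $\nu\in\Lambda_n$ by $sw$, pair it with the network, and let $s\to\infty$. This yields
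$$v_jT\nu(A_j,t_j)=\int_{\Xi_j}T\nu\,d\mu.$$
The supremum over $\|T\nu\|_\infty\le1$ gives $|v_j|\le|\mu|(\Xi_j)$. The sets $\Xi_j$ are disjoint, so $\|v\|_1\le\|\mu\|$. ∎

## Appendix B. Proof of Theorem 3.4

**Item 1.** Since $n_*+1>\gamma-m$ and $\gamma'>m$, the function $\min\{1,|\xi|\}^{n_*+1}/|\hat L(|\xi|)|$ is integrable on $\mathbb R^m$. Hence (3.3) defines a continuous function of polynomial growth whose Fourier transform is $1/\hat L$ off the origin.

Moreover, $D_h^{n_*+1}\rho_L$ is the inverse transform of $(e^{i\xi^{\mathsf T}h}-1)^{n_*+1}/\hat L(|\xi|)$. For $|h|\le1$, these functions form a compact subset of $L^1$. The Riemann–Lebesgue lemma holds uniformly on compact sets, which proves the claim.

**Item 2.** If $m\ge2$, then $n_*+1\le n_L$. Lemma 3.2 for the degree $n_*$, followed by the projector $\mathrm{Id}-\pi$ for the degree $n_L$, then gives (3.4).

Assuming (3.4), we claim that
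$$\int\psi_{A,t}\,L\varphi\,dx=\mathcal R_k\varphi(A,t),\qquad\varphi\in\mathcal S.\tag{B.1}$$
The function $g=L\varphi$ annihilates $\mathcal P_{n_L}$, because $\hat g$ is of class $C^{n_L}$ and is $O(|\xi|^\gamma)$ at $0$. By truncating $g$ and correcting finitely many moments, we approximate it in $L^1((1+|x|)^{n_L}dx)$ by compactly supported $g_l$ that annihilate $\mathcal P_{n_L}$.

By (3.3) and Fubini's theorem, $t\mapsto\int\psi_{A,t}g_l$ lies in $C_0(\mathbb R^m)$ and has Fourier transform $\hat g_l(A^{\mathsf T}\xi)/\hat L(|\xi|)$. By (3.4), these functions converge uniformly to the left side of (B.1). Also $\hat g_l\to\hat g$ uniformly. So both sides of (B.1) have Fourier transform $\hat\varphi(A^{\mathsf T}\xi)$ off the origin. Their difference is a polynomial in $C_0$, and hence is zero.

If $f\in\mathcal F_{n_L}$, then Theorem 3.3(3), (3.4), and (B.1) give $f\in\mathcal M_L^k$ and $\Psi_L(f)\le\Phi_{n_L}(f)$.

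Conversely, let $f\in\mathcal M_L^k$. The Hahn–Banach and Riesz theorems give a measure $\mu$ on $\Xi$ with $\|\mu\|=\Psi_L(f)$ and $\int fL\varphi=\int\mathcal R_k\varphi\,d\mu$. By (B.1), $L(f-f_\mu)=0$. The null space of $L$ among functions of growth $O((1+|x|)^{n_L})$ is $\mathcal P_{n_L}$ [20, Lemma 3.5], a fact that does not use the injectivity discussed in Section 2.1. So $f$ agrees almost everywhere with $f_\mu$ plus a member of $\mathcal P_{n_L}$. For this representative, $\Phi_{n_L}(f)\le\Psi_L(f)$.

**Item 3.** A nonzero multiple of the stated function has Fourier transform $|\xi|^{-\gamma}$ off the origin (see [20, Section 4]). Its derivatives of order $n_*+1$ are $O(|u|^{\beta-n_*-1})$, so it is strongly $n_*$-admissible. It differs from $\rho_L$ by a strongly $n_*$-admissible polynomial, which must have degree at most $n_*$. ∎

## Appendix C. Proof of Theorem 3.7

Item 1 follows from Theorem 3.4(1). For the rest, put $r=n+1$, so that $r\le\gamma-m$.

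**Item 2.** Suppose that $\rho=\rho_L+p$ is $n$-admissible. Choose $\theta\neq0$ with $\hat\theta\in C_c^\infty(\mathbb R^m\setminus\{0\})$ even and nonnegative. As $R\to\infty$,
$$\int\rho(Ru)\theta(u)\,du=\frac1{(2\pi)^m}\int\frac{\hat\theta(R\xi)}{\hat L(|\xi|)}\,d\xi\sim C R^{\gamma-m},\qquad C>0.$$
The left side is $O(R^r)$ by Lemma 3.2. Hence $r=\gamma-m$, and by hypothesis $r$ is even.

For a unit vector $h$, the function $g=D_h^r\rho(\cdot-rh/2)$ is bounded. Off the origin,
$$\hat g(\xi)=\frac{(2i\sin(\xi^{\mathsf T}h/2))^r}{\hat L(|\xi|)}.$$
Near the origin, this has constant sign and is not integrable.

Let $\chi$ be a smooth, radially nonincreasing cutoff with small support that equals $1$ near $0$. The pairing of $\hat g$ with $\chi-\chi(R\,\cdot)$ diverges as $R\to\infty$. Yet it is bounded by $2\|g\|_\infty\|\hat\chi\|_1$, a contradiction.

**Item 3.** Now $r$ is odd. The function $\phi(s)=(1+s^2)^{r/2}$ satisfies $(1+s^2)\phi'=rs\phi$. Differentiating $r+1$ times gives
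$$(1+s^2)\phi^{(r+2)}+(r+2)s\,\phi^{(r+1)}=0.$$
So $\phi^{(r+1)}$ is a multiple of $(1+s^2)^{-r/2-1}$. Since $\phi^{(r)}(s)\to\pm r!$ as $s\to\pm\infty$, we conclude that $|\phi^{(r)}|<r!$ everywhere.

Let $H$ be the term of degree $r$ in the Taylor expansion of $|e_1+u|^r$ at $u=0$, so that $H(e_1)=1$. Modulo polynomials of degree at most $n$, the functions $|u+Re_1|^r$ converge to $H$ as $R\to\infty$. Fix $A_0\in V$, and put $f=H\circ A_0$ and $e=A_0^{\mathsf T}e_1$. Then $\Phi_n(f)\le1$ and $D_e^rf\equiv r!$.

Choose $z_1,\dots,z_d$ that affinely span $e^\perp$. Sample $f$ on a unisolvent set containing all points $z_i+le$, $0\le l\le r$. A network attaining the optimum would interpolate these values with $\|v\|_1\le1$.

On the line $z_i+se$, a neuron has the form $(a^2(s-s_0)^2+b^2)^{r/2}$ with $a=|Ae|\le1$. An $r$th difference with unit step is an average of the $r$th derivative. Hence $|D_e^r\rho_{A,t}(z_i)|\le r!$, with equality only if $a=1$ and $b=0$.

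Interpolation forces equality for every $i$ and every neuron with $v_j\ne0$, and there is at least one such neuron. Its plane $\{Ax=t\}$ is then orthogonal to $e$ and meets all $d$ lines. So it has dimension at least $d-1$, which contradicts $m\ge2$. ∎

## Appendix D. Proof of Theorem 3.8

By Theorem 3.4(3), we may take $\rho$ to be the radial function given there. A neuron then depends only on its plane $E=\{Ax=t\}$, and we write $\psi_E$. Let $\mathbb G$ be the manifold of $k$-planes.

Write $f=\pi f+\sum_{j=1}^Nv_j\psi_{E_j}$ with distinct planes and $v_j\neq0$. Put $\Omega=\mathbb R^d\setminus\bigcup_jE_j$, and choose $Z$ among the $x_i\in\Omega$. We construct a nondegenerate dual certificate, in the sense of [10], from finitely many samples.

Near $E_j$, use orthonormal affine coordinates $(x',x'')\in\mathbb R^k\times\mathbb R^m$ with $E_j=\{x''=0\}$. The nearby planes are $E_j(\zeta)=\{x''=Wx'+b\}$, where $\zeta=(W,b)$. The distance from $x$ to $E_j(\zeta)$ is the norm of
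$$u(x,\zeta)=(I+WW^{\mathsf T})^{-1/2}(x''-Wx'-b).$$

**Part (i): A certificate in the range of $\mathcal R_k$.** Let $J=Nk+1$. On each $E_j$, choose points $z_{j1},\dots,z_{jJ}$ that lie on no other $E_i$, such that any $k+1$ of them are affinely independent. By compactness, there is $\varepsilon>0$ with the following property. Any subset of these $NJ$ points that lies within $\varepsilon$ of one $k$-plane is contained in some $k$-plane.

Take a smooth nonincreasing $g$ on $[0,\infty)$ with $g'(0)<0$ and $g=0$ on $[\varepsilon^2,\infty)$. The $k$-plane transform of $g(|\cdot-z|^2)$ is $\chi(\operatorname{dist}(z,E)^2)$, where $\chi(s)=\int_{\mathbb R^k}g(s+|y|^2)\,dy$. Scale $g$ so that $\chi(0)=1$. The function $\chi$ is nonincreasing, has $\chi'(0)<0$, and vanishes on $[\varepsilon^2,\infty)$. Define
$$\eta_j(E)=\frac1J\sum_{l=1}^J\chi\big(\operatorname{dist}(z_{jl},E)^2\big),\qquad\eta=\sum_{j=1}^N\operatorname{sgn}(v_j)\,\eta_j .$$
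These are $k$-plane transforms of functions in $C_c^\infty$.

Given $E$, consider the points within $\varepsilon$ of it. If they include at most $k$ points from each group, then $|\eta(E)|\le Nk/J<1$. If they include $k+1$ points from group $j$, then they all lie on $E_j$, so $|\eta(E)|=\eta_j(E)$. This equals $1$ only for $E=E_j$.

Thus $\eta_j(E_i)=\delta_{ij}$, and $|\eta|<1$ off $\{E_1,\dots,E_N\}$. Since the $z_{jl}$ affinely span $E_j$, there are $c_0,\delta>0$ such that the charts $\{|\zeta|\le\delta\}$ are disjoint and
$$|\eta(E_j(\zeta))|\le1-c_0|\zeta|^2\qquad(|\zeta|\le\delta).\tag{D.1}$$

**Part (ii): Approximation by samples.** Let $Y$ consist of the $\theta\in C_0(\mathbb G)$ that have a gradient $\nabla_j\theta$ at $\zeta=0$ in each chart and for which
$$\|\theta\|_Y=\|\theta\|_\infty+\sum_j\Big(|\nabla_j\theta|+\sup_{0<|\zeta|\le\delta}\frac{|\theta(E_j(\zeta))-\theta(E_j)-\nabla_j\theta\cdot\zeta|}{|\zeta|^2}\Big)$$
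is finite. This is a Banach space.

Let $\Gamma(x)$ be the function $E\mapsto\psi_E(x)$. The map $\Gamma$ is continuous into $C_0(\mathbb G)$ by Lemma 3.2. Also, $\psi_E(x)$ is jointly smooth near each $(x,E_j)$ with $x\in\Omega$. Hence $\Gamma:\Omega\to Y$ is continuous.

To bound $\Gamma$, fix $0<\kappa<\min\{\beta,1\}$. Then
$$|\nabla^i\rho(u)|\le C|u|^{\kappa-i}(1+|u|)^\beta,\qquad i=0,1,2.$$
Put $X=1+|x|$, $r_j=\operatorname{dist}(x,E_j)\le CX$, and $F(\zeta)=\rho(u(x,\zeta))$. The $\zeta$-derivatives of $u$ of order at most two are $O(X)$. In particular, $|\nabla F(0)|\le CX^{\beta+1}r_j^{\kappa-1}$. For a small constant $c_1>0$, there are two cases.

- If $|\zeta|\le c_1r_j/X$, then $r_j/2\le|u|\le2r_j$, so $|\nabla^2F(\zeta)|\le CX^{\beta+2}r_j^{\kappa-2}$.
- If $|\zeta|>c_1r_j/X$, then $|u(x,\zeta)|+|u(x,0)|\le CX|\zeta|$, so $|F(\zeta)|+|F(0)|\le CX^{\beta}(X|\zeta|)^\kappa$.

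In both cases,
$$|F(\zeta)-F(0)-\nabla F(0)\cdot\zeta|\le CX^{\beta+2}r_j^{\kappa-2}|\zeta|^2.$$
The polynomial correction contributes $O(X^n)$, since $Z\subset\Omega$. Lemma 3.2 (for $n<n_L$) and (3.4) (for $n=n_L$) give $\|\Gamma(x)\|_\infty\le CX^{n_L}$. Therefore
$$\|\Gamma(x)\|_Y\le CX^{n_L}+C\sum_jX^{\beta+2}r_j^{\kappa-2}.$$

For $\varphi\in C_c^\infty$, we have the standard estimate $|L\varphi(x)|\le CX^{-d-\gamma}$. The first term above is integrable against it because $n_L<\gamma$. The second is locally integrable because $\kappa-2>-m$. On the dyadic shell $X\approx R$, it contributes $O(R^{\kappa-m})$, which is summable.

So $\int_\Omega L\varphi(x)\Gamma(x)\,dx$ converges as a Bochner integral in $Y$. It equals $\mathcal R_k\varphi$ by (B.1), since $L\varphi$ annihilates $\mathcal P_{n_L}$. By the continuity of $\Gamma$, the functions $\eta$ and $\eta_j$ lie in the closure of
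$$Y_0=\operatorname{span}\{\Gamma(x_i):x_i\in\Omega\}.$$

The map that records values and gradients at $E_1,\dots,E_N$ is continuous on $Y$ and has finite rank. It therefore has the same range on $Y_0$ as on $\overline{Y_0}$. Correcting approximants by a linear right inverse into $Y_0$, we obtain $\tilde\eta,\tilde\eta_j\in Y_0$ that are arbitrarily close to $\eta,\eta_j$ and have the same values and gradients at these planes.

Outside the open charts, $\sup|\eta|<1$. Together with (D.1), this shows that a sufficiently close $\tilde\eta$ satisfies $|\tilde\eta|<1$ off $\{E_1,\dots,E_N\}$.

**Part (iii): Uniqueness.** Take $M$ so large that $x_1,\dots,x_M$ contain $Z$ and all sites used in $\tilde\eta$ and the $\tilde\eta_j$. Suppose that $f'$ agrees with $f$ there and that $\Phi_n(f')\le\Phi_n(f)$. Then $\pi f'=\pi f$. By Theorem 3.3(3), $f'=\pi f+\int_{\mathbb G}\psi_E\,d\mu$ with $\|\mu\|\le\|v\|_1$. Agreement at the samples gives
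$$\int\tilde\eta\,d\mu=\sum_jv_j\tilde\eta(E_j)=\|v\|_1 .$$
Hence $\mu$ is concentrated on $\{E_1,\dots,E_N\}$. Testing with $\tilde\eta_j$ gives $\mu(\{E_j\})=v_j$, so $f'=f$. ∎
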